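\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{The dimension-free cost of simulating a quantum measurement exactly, with heralded failure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter's measurement compression theorem separates a quantum measurement into noise and information approximately, in the limit of many copies. We show that the separation can be made exactly, on one copy and for all input states at once, if the sender may announce a failure. Let $\Lambda=\{\Lambda_x\}$ be a finite POVM in finite dimension, and let $\nu=\sum_x\Vert\Lambda_x\Vert_\infty$. For every $k$ there is a mixture of measurements, each with at most $k$ outcomes besides the failure flag, that succeeds with probability $(1+\sqrt{\nu/k})^{-2}$ and on success reproduces $\Lambda$ exactly. The only shared resource is common randomness. This probability is within a factor of four of the optimum for every POVM. For every limiting value of $\nu/k$, there are POVMs for which it is optimal as the dimension grows.

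It follows that the best dimension-independent success probability for implementing arbitrary POVMs by one randomly chosen projective measurement with one ancilla qubit is exactly $1/4$. For a source state of full rank and a fixed failure probability, we also determine the expected message length up to a logarithmic term. It is a Belavkin--Staszewski mutual information, which can exceed Winter's rate. An example shows that neither compression theorem survives if failure is forbidden. The main tool is a dimension-free rounding lemma for sums of independent positive operators.
\end{abstract}

\section{Introduction}

A measuring device produces data of two kinds. Some of the data depends on the measured system, and the rest could have been generated beforehand by tossing coins. Suppose that a positive operator-valued measure (POVM) $\Lambda=\{\Lambda_x\}$ is a convex combination of POVMs with few outcomes. A sender, Alice, and a receiver, Bob, can then select one of these POVMs with common randomness, and Alice has to communicate only its outcome. This paper asks how short her message can be if $\Lambda$ is to be reproduced exactly.

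Winter answered the approximate version of this question \cite{W04}. On many copies of a state $\rho$, the optimal rate is the mutual information $I(X;R)$ between the outcome and a purifying reference system. Wilde, Hayden, Buscemi, and Hsieh extended his theorem in several directions \cite{WHBH12}. They set exact decompositions aside, and they ended by asking for a protocol that does not depend on the input state. Berta, Renes, and Wilde found one in the limit of many copies \cite{BRW14}, and one-shot protocols for a known state appear in Refs.~\cite{BRW14,AJW19,CPS22}. All of these simulations are approximate.

A classical channel needs no approximation. Rejection sampling simulates a single use exactly, with an expected message length that exceeds the mutual information by only a logarithmic term \cite{HJMR10,LE18}. That method does not carry over to measurements, because testing and rejecting one proposal disturbs the system on which the next must be tested. Indeed, an extremal POVM has no nontrivial convex decomposition at all \cite{DPP05}. We therefore allow Alice to announce a failure, with a probability independent of the input, and we require a perfect simulation whenever she does not. We call such a simulation \emph{heralded}.

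Heralded simulation has been studied as a way to save ancillas. In dimension $d$, projective measurements without an ancilla simulate every POVM with success probability $1/d$ \cite{OMP19}. Singal, Maciejewski, and Oszmaniec conjectured that $d$ outcomes, and hence one ancilla qubit, suffice for a constant success probability, and they found values near $1/4$ numerically for random POVMs \cite{SMO22}. Kotowski and Oszmaniec obtained the constant $1/8$ with one ancilla qubit \cite{KO25}, using the solution of the Kadison--Singer problem \cite{MSS15}. Ref.~\cite{KK26} treats a related problem for channels. The POVM constructions begin by refining $\Lambda$ to rank one. They therefore need on the order of $d$ outcomes, however little information $\Lambda$ extracts.

We show that the relevant parameter is
\begin{equation}
\nu(\Lambda)\equiv\sum_x\Vert\Lambda_x\Vert_\infty .
\end{equation}
It lies between $1$ and $d$, and it equals $d$ for a rank-one POVM. The same quantity governs the robustness of a measurement \cite{SL19} and the cost of simulating it with arbitrary no-signalling correlations \cite{DW16}. Our results are the following.

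\begin{itemize}
\item Every POVM has a heralded simulation with $k$ outcomes and success probability $(1+\sqrt{\nu/k})^{-2}$. No simulation succeeds with probability above $k/\nu$. The achievable expression is tight, at every ratio $k/\nu$, for suitable POVMs of growing dimension (Theorem~\ref{thm:main}).

\item For a source of full rank, the expected message length at failure probability $\epsilon\leq3/4$ is the Belavkin--Staszewski mutual information, up to $2\log(1/\epsilon)$ and logarithmic terms (Theorem~\ref{thm:variable}). The term $2\log(1/\epsilon)$ is necessary in general. If failure is forbidden, a measurement that gains one bit of information can have an arbitrarily large simulation rate (Proposition~\ref{prop:nofail}).

\item With one projective measurement and an ancilla of dimension $b\geq2$, the best success probability valid for all POVMs in all dimensions is exactly $(1+1/\sqrt{b-1})^{-2}$ (Theorem~\ref{thm:ancilla}). We also obtain failure-free decompositions of noisy measurements, and a bound on how much communication entanglement can save.
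\end{itemize}

The achievability proofs rest on one lemma, which replaces the operator Chernoff bound \cite{AW02} in Winter's argument. Its proof uses the barrier method of Batson, Spielman, and Srivastava \cite{BSS12}, of which randomized rank-one versions appear in Refs.~\cite{SV13,CD24}. The idea of tuning an online rule so that every item is accepted with exactly the same probability comes from Alaei's work on scalar allocation problems \cite{A14}. Our addition is an operator-valued weight that makes the barrier update linear at every rank, together with a way of tuning it exactly.

Throughout, Hilbert spaces have finite dimension $d$, the outcome set $\mathcal X$ is finite, every $\Lambda_x$ is nonzero, and $\log$ is to base two. We simulate the outcome and its correlations with other systems. We do not simulate a post-measurement state of Alice's system.

\section{Heralded measurement compression}

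\subsection{Information processing task for heralded measurement compression}

Alice and Bob share a random variable $M$. Given its value, Alice measures her system and sends either one of $k$ messages or a failure flag. Bob converts a message into an outcome $x$. His private coins can be included in $M$, so we may take this conversion to be deterministic. Merging the messages that lead to the same $x$ gives the following definition.

\begin{definition}[Heralded simulation]
A heralded simulation of $\Lambda$ with success probability $q$ consists of a strictly positive distribution $p_M$ on a finite set and operators $\Gamma^{(m)}_x\geq0$ such that
\begin{equation}\label{eq:sim}
\sum_x\Gamma_x^{(m)}\leq I\quad\text{for all }m,\qquad
\sum_m p_M(m)\,\Gamma_x^{(m)}=q\,\Lambda_x\quad\text{for all }x.
\end{equation}
It has $k$ outcomes if, for each $m$, at most $k$ of the $\Gamma_x^{(m)}$ are nonzero. We write $q_k(\Lambda)$ for the supremum of $q$ over simulations with $k$ outcomes.
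\end{definition}

The failure flag corresponds to $I-\sum_x\Gamma_x^{(m)}$. By (\ref{eq:sim}), it occurs with probability $1-q$ on every input. Conditioned on success, the joint state of the outcome and any reference system is the ideal one. By Carath\'eodory's theorem, $M$ never needs more than $|\mathcal X|d^2+1$ values.

We will use two immediate facts. The success probability can be lowered by scaling all of the $\Gamma_x^{(m)}$. Also, the range of $\Gamma_x^{(m)}$ lies in that of $\Lambda_x$, because $p_M(m)\Gamma_x^{(m)}\leq q\Lambda_x$.

\subsection{Heralded measurement compression theorem}

For $\kappa\geq0$, define the increasing function
\[
Q(\kappa)\equiv\frac{\kappa}{(1+\sqrt\kappa)^2}.
\]

\begin{theorem}[Heralded measurement compression]\label{thm:main}
For every POVM $\Lambda$, with $\nu=\nu(\Lambda)$, and every integer $k\geq1$,
\begin{equation}\label{eq:main}
Q(k/\nu)=\frac{1}{\big(1+\sqrt{\nu/k}\big)^{2}}\ \leq\ q_k(\Lambda)\ \leq\ \min\{1,k/\nu\}.
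\end{equation}
Moreover, for every $\kappa>0$ there are rank-one POVMs $\Lambda^{[d]}$ on $\mathbb C^d$, for which $\nu=d$, such that
\begin{equation}\label{eq:tight}
\lim_{d\to\infty}q_{\lceil\kappa d\rceil}(\Lambda^{[d]})=Q(\kappa).
\end{equation}
\end{theorem}

The two bounds in (\ref{eq:main}) differ by a factor of at most four. Taking $k=\lceil4\nu/\epsilon^2\rceil$ gives a failure probability of at most $\epsilon$.

\subsubsection{Examples}\label{sec:examples}

Suppose first that the $\Lambda_x$ commute. Alice can measure in a common eigenbasis and run rejection sampling on $k$ shared proposals drawn from $\Vert\Lambda_x\Vert_\infty/\nu$. Each is accepted with probability $1/\nu$, so that $q_k\geq1-(1-1/\nu)^k$. The failure probability decays exponentially in $k$.

Our second example shows that this decay is special to commuting measurements. Let $N\geq3$, and let $\gamma_1,\ldots,\gamma_{N-1}$ be anticommuting Hermitian unitaries, which are necessarily traceless. Let $v_1,\ldots,v_N\in\mathbb R^{N-1}$ be the unit vertices of a regular simplex, so that $\sum_xv_x=0$ and $v_x\cdot v_y=-1/(N-1)$ for $x\neq y$. Define
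\begin{equation}\label{eq:clifford}
\Pi_x\equiv\tfrac12(I+v_x\cdot\gamma),\qquad\Lambda_x\equiv\tfrac2N\Pi_x .
\end{equation}
The $\Pi_x$ are projectors, and so $\nu=2$ for every $N$. Anticommutation gives $\Pi_x(e\cdot\gamma)\Pi_x=(e\cdot v_x)\Pi_x$ for every vector $e$.

Fix one value of $m$ in a heralded simulation. Put $t_x\equiv\Tr\{\Gamma_x^{(m)}\}/d$ and $t\equiv\sum_xt_x$, and let $F$ be the failure operator. For a unit vector $e$,
\[
e\cdot\sum_xt_xv_x=\frac1d\sum_x\Tr\{\Gamma_x^{(m)}\,e\cdot\gamma\}=-\frac1d\Tr\{F\,e\cdot\gamma\}\leq1-t .
\]
The first equality holds because $\Gamma_x^{(m)}=\Pi_x\Gamma_x^{(m)}\Pi_x$. The second holds because $e\cdot\gamma$ is traceless, and the inequality holds because it has norm one. Computing the squared length of $\sum_xt_xv_x$, we obtain
\begin{equation}\label{eq:collision}
\frac{N\sum_xt_x^2-t^2}{N-1}\leq(1-t)^2 .
\end{equation}
With $k\leq N$ outcomes we have $\sum_xt_x^2\geq t^2/k$. The average of $t$ over $m$ is $q$, so taking square roots and averaging gives
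\[
q_k(\Lambda)\leq\left(1+\sqrt{\frac{N-k}{k(N-1)}}\right)^{-1}.
\]
For large $N$, the failure probability is thus at least of order $1/\sqrt k$, although $\nu=2$. A simulation that never fails needs all $N$ outcomes.

\subsection{Achievability proof for heralded measurement compression}

Winter's proof samples operators $A_1,\ldots,A_k$ whose sum has expectation close to $I$, and multiplies them all by one constant to form a measurement. The operator Chernoff bound then requires their norms to be of order $1/\log d$ or less. We instead deform each sample in a way that depends on the earlier samples, while keeping its conditional expectation proportional to the sample itself.

\begin{lemma}[Operator rounding]\label{lem:round}
Let $X_1,\ldots,X_k$ be independent, finitely valued random variables, and let $a>0$. Suppose that the operators $A_t(x)$ satisfy
\[
0\leq A_t(x)\leq aI,\qquad\sum_{t=1}^k\E\{A_t(X_t)\}\leq I .
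\]
Then there are operators $B_t\geq0$, with $B_t$ a function of $X_1,\ldots,X_t$, such that
\[
\sum_{t=1}^kB_t\leq I\ \text{ with probability one},\qquad
\E\{B_t\,|\,X_t\}=\frac{A_t(X_t)}{(1+\sqrt a)^2}.
\]
\end{lemma}

The next lemma is what makes the second condition an equality.

\begin{lemma}[Calibration]\label{lem:cal}
Let $Y$ be a finitely valued random positive operator, and let $q>0$. There is a deterministic Hermitian operator $S$ such that $S+Y>0$ with probability one and
\[
\E\{(S+Y)^{-1}\}=qI,\qquad S\geq q^{-1}I-\E\{Y\}.
\]
\end{lemma}

\begin{proof}
On the nonempty open set of Hermitian $S$ for which $S+Y>0$ with probability one, define
\[
f(S)\equiv\E\big\{\ln\det(S+Y)-q\Tr\{S+Y\}\big\}.
\]
This is a finite positive combination of terms $\ln\lambda-q\lambda$, where $\lambda$ runs over the eigenvalues of the possible values of $S+Y$. Each term is bounded above and tends to $-\infty$ as $\lambda\to0$ or $\lambda\to\infty$. The superlevel sets of $f$ are therefore compact subsets of its domain, and $f$ has a maximizer $S$. Its gradient $\E\{(S+Y)^{-1}\}-qI$ vanishes there. Operator convexity of the inverse then gives $qI\geq(S+\E\{Y\})^{-1}$. Inverting this inequality gives the bound on $S$.
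\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Set $s\equiv1+\sqrt a$, $g\equiv1+1/\sqrt a$, and $q\equiv(1+\sqrt a)^{-2}$. These constants satisfy
\begin{equation}\label{eq:constants}
\frac1s+\frac1g=1,\qquad s+ga=\frac1q .
\end{equation}
We start with a budget $I/g$ and add the allowance $D_t\equiv\E\{A_t(X_t)\}/s$ at step $t$. The unspent budget is
\[
W_t\equiv\frac Ig+\sum_{j\leq t}(D_j-B_j).
\]
We construct the $B_t$ inductively so that
\begin{equation}\label{eq:invariant}
W_t>0\ \text{ with probability one},\qquad\E\{W_t^{-1}\}\leq gI .
\end{equation}
Both conditions hold for $t=0$. Suppose that they hold for $t-1$, and define
\[
G\equiv(W_{t-1}+D_t)^{-1},\qquad Y_x\equiv\sqrt{A_t(x)}\,G\sqrt{A_t(x)} .
\]
These operators depend only on $X_1,\ldots,X_{t-1}$. Since $G\leq W_{t-1}^{-1}$, we have $\E\{Y_x\}\leq gA_t(x)\leq gaI$. Lemma~\ref{lem:cal} and (\ref{eq:constants}) give deterministic operators $S_x$ with
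\begin{equation}\label{eq:S}
\E\{(S_x+Y_x)^{-1}\}=qI,\qquad S_x\geq sI .
\end{equation}
When $X_t=x$, we choose
\[
B_t\equiv\sqrt{A_t(x)}\,(S_x+Y_x)^{-1}\sqrt{A_t(x)} .
\]
Because $X_t$ is independent of $Y_x$, the first part of (\ref{eq:S}) gives $\E\{B_t|X_t=x\}=qA_t(x)$.

It remains to check (\ref{eq:invariant}). Abbreviating $A=A_t(x)$, the Woodbury identity (\ref{eq:woodbury}) gives
\[
W_t=G^{-1}-\sqrt A\,\big(S_x+\sqrt A\,G\sqrt A\big)^{-1}\sqrt A
=\big(G+G\sqrt A\,S_x^{-1}\sqrt A\,G\big)^{-1}.
\]
The right side is the inverse of a positive definite operator, and so $W_t>0$. Furthermore,
\begin{align*}
\E\{W_t^{-1}\,|\,X_1,\ldots,X_{t-1}\}
&=G+\sum_x\Pr\{X_t=x\}\,G\sqrt{A_t(x)}\,S_x^{-1}\sqrt{A_t(x)}\,G\\
&\leq G+GD_tG\\
&\leq(G^{-1}-D_t)^{-1}\\
&=W_{t-1}^{-1}.
\end{align*}
The first inequality uses $S_x\geq sI$ and the definition of $D_t$. For the second, put $Z=\sqrt G\,D_t\sqrt G$. Then $0\leq Z<I$ because $W_{t-1}>0$, and we conjugate $I+Z\leq(I-Z)^{-1}$ by $\sqrt G$. Taking expectations completes the induction.

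Finally, $W_k>0$ implies that
\[
\sum_tB_t\leq\frac Ig+\sum_tD_t\leq\Big(\frac1g+\frac1s\Big)I=I,
\]
as required.
\end{proof}

We can now prove the lower bound in (\ref{eq:main}). The common randomness is a list $M=(X_1,\ldots,X_k)$ of independent samples from $r(x)\equiv\Vert\Lambda_x\Vert_\infty/\nu$. The operators
\[
A_t(x)\equiv\frac{\Lambda_x}{k\,r(x)}
\]
have norm $a=\nu/k$, and $\sum_t\E\{A_t(X_t)\}=I$. Alice performs the measurement $\{B_t\}$ from Lemma~\ref{lem:round}, completed by the failure operator. She sends the index $t$, and Bob outputs $X_t$. Thus $\Gamma_x^{(M)}=\sum_{t:X_t=x}B_t$, which is nonzero for at most $k$ values of $x$, and
\[
\E\{\Gamma_x^{(M)}\}=\sum_{t=1}^kr(x)\,\frac{A_t(x)}{(1+\sqrt a)^2}=\frac{\Lambda_x}{\big(1+\sqrt{\nu/k}\big)^2}.
\]

The construction does not require listing all $|\mathcal X|^k$ histories. After each step, Carath\'eodory's theorem reduces their distribution to at most $(|\mathcal X|+1)d^2+1$ points, while preserving the averages of $W_t^{-1}$ and of the partial sums that define each $\Gamma_x$. The induction continues unchanged. Each of the $k$ steps then consists of $|\mathcal X|$ concave maximizations and one such reduction, all of polynomial size. We do not analyze numerical precision here.

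\subsection{Converse for heralded measurement compression}

The upper bound in (\ref{eq:main}) follows from $q\leq1$ and
\[
q\nu=\sum_x\Big\Vert\sum_mp_M(m)\Gamma_x^{(m)}\Big\Vert_\infty
\leq\sum_mp_M(m)\sum_x\Vert\Gamma_x^{(m)}\Vert_\infty\leq k .
\]
The first inequality is the triangle inequality. The second holds because each inner sum has at most $k$ nonzero terms, none larger than one.

To prove (\ref{eq:tight}), we need a POVM for which no choice of outcomes and weights does better than our protocol. We use a random one. A fixed choice has an atypical spectrum with probability $e^{-\Omega(d^2)}$, while there are effectively only $e^{O(d\log d)}$ choices.

\begin{lemma}\label{lem:hard}
Fix $K\geq1$. There are rank-one POVMs $\Lambda^{[d]}$ on $\mathbb C^d$ with the following property. Suppose that, along a sequence $d\to\infty$, the operator $\Gamma^{[d]}\leq I$ is a nonnegative combination of at most $k_d\leq Kd$ elements of $\Lambda^{[d]}$, and that $k_d/d\to\kappa$. Then:
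\begin{enumerate}
\item[(a)] $\limsup\Tr\{\Gamma^{[d]}\}/d\leq Q(\kappa)$;
\item[(b)] the eigenvalue $1$ of $\Gamma^{[d]}$ has multiplicity $o(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $|\phi_1\rangle,\ldots,|\phi_{d^2}\rangle$ be independent, centered complex Gaussian vectors with covariance $I/d$. Write $\phi_x=|\phi_x\rangle\langle\phi_x|$, and define
\[
T\equiv\frac1d\sum_x\phi_x,\qquad
\Lambda_x^{[d]}\equiv\frac1d\,T^{-1/2}\phi_xT^{-1/2},\qquad
\Sigma_w\equiv\sum_xw_x\phi_x .
\]
Standard Gaussian estimates (Appendix~\ref{sec:facts}) give, in probability,
\begin{equation}\label{eq:regular}
\Vert T-I\Vert_\infty\to0,\qquad\max_x|\Tr\{\phi_x\}-1|\to0 .
\end{equation}

Let $\mathcal W$ be the set of $w\in[0,2]^{d^2}$ with at most $Kd$ nonzero entries. Let $h_1,h_2,\ldots$ be bounded $1$-Lipschitz functions on $[0,\infty)$ that determine weak convergence of probability measures, and put
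\[
F_j(w)\equiv\frac1d\Tr\big\{h_j\big(\sqrt{\Sigma_w}\big)\big\}.
\]
The eigenvalues of $\sqrt{\Sigma_w}$ are the singular values of the matrix with columns $\sqrt{w_x}|\phi_x\rangle$. By Mirsky's inequality, $F_j(w)$ is a $d^{-1/2}$-Lipschitz function of this matrix in the Hilbert--Schmidt norm. The real and imaginary parts of the entries of $\sqrt{2d}\,|\phi_x\rangle$ are standard Gaussians, and $w_x\leq2$. Hence $F_j(w)$ is a $(1/d)$-Lipschitz function of standard Gaussians. As in Ref.~\cite{GZ00}, Gaussian concentration gives
\[
\Pr\big\{|F_j(w)-\E F_j(w)|>d^{-1/4}\big\}\leq2\exp(-d^{3/2}/2).
\]

For $d\geq2$, at most $(2d^3)^{Kd}$ vectors $w\in\mathcal W$ have all $\sqrt{w_x}$ equal to multiples of $1/d$. We apply the union bound to these vectors and to all $j\leq d$. Rounding the $\sqrt{w_x}$ down to this grid changes $\E F_j(w)$ by $O(1/d)$. The same holds for $F_j(w)$ when all $\Tr\{\phi_x\}\leq2$. We can therefore fix one realization for each $d$ so that (\ref{eq:regular}) holds and
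\begin{equation}\label{eq:uniform}
\sup_{w\in\mathcal W}|F_j(w)-\E F_j(w)|\to0\quad\text{for every }j .
\end{equation}
Here the expectation refers to fresh Gaussian vectors.

\textbf{The limiting spectrum.} If $\kappa=0$, both claims follow because $\Gamma^{[d]}$ has rank at most $k_d$. So let $\kappa>0$. Write $\Gamma^{[d]}=T^{-1/2}\Sigma_wT^{-1/2}$, with $w$ supported on a set of $k_d$ indices, some of which may have weight zero. Since $\Sigma_w\leq T$, (\ref{eq:regular}) implies that $w\in\mathcal W$ for large $d$ and that $\Vert\Gamma^{[d]}-\Sigma_w\Vert_\infty\to0$.

By compactness, it suffices to treat a subsequence along which the empirical distribution of the $k_d$ weights converges to some $\tau$. By (\ref{eq:uniform}) and the Marchenko--Pastur theorem (Lemma~\ref{lem:MP}), the eigenvalue distribution of $\Sigma_w$, and hence that of $\Gamma^{[d]}$, converges weakly to a measure $\mu$. This measure is supported in $[0,1]$, and $u(z)\equiv\int(z-\lambda)^{-1}d\mu(\lambda)$ satisfies
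\begin{equation}\label{eq:MP}
z=\frac1{u(z)}+\kappa\int\frac{w}{1-w\,u(z)}\,d\tau(w),\qquad\operatorname{Im}z>0 .
\end{equation}

\textbf{Part (a).} Put $c_j\equiv\kappa\int w^jd\tau(w)$, and let $P(y)\equiv\sum_{p\geq0}y^p\int\lambda^pd\mu(\lambda)$. Expanding (\ref{eq:MP}) in powers of $y=1/z$ gives
\[
P(y)=1+\sum_{j\geq1}c_j\,\big(yP(y)\big)^j .
\]
Thus every moment of $\mu$ is a fixed polynomial in the $c_j$ with nonnegative coefficients. The first moment is $c_1$, so that $\Tr\{\Gamma^{[d]}\}/d\to c_1$.

By Jensen's inequality, $c_j\geq\kappa(c_1/\kappa)^j$, with equality when all weights equal $c_1/\kappa$. Every moment of $\mu$ is therefore at least the corresponding moment of the law for equal weights. The support of that law extends to $(c_1/\kappa)(1+\sqrt\kappa)^2=c_1/Q(\kappa)$. Taking $p$th roots of the $p$th moments and letting $p\to\infty$ gives $1\geq c_1/Q(\kappa)$.

\textbf{Part (b).} By weak convergence, it suffices to show that $\mu$ has no atom at $1$. An atom would force $|\operatorname{Im}u(1+i\eta)|\to\infty$ as $\eta\downarrow0$. The right side of (\ref{eq:MP}) has modulus at most $(1+\kappa)/|\operatorname{Im}u(z)|$, so it would tend to zero. The left side tends to one, which is a contradiction.
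\end{proof}

Now take $K=\kappa+1$, and consider a heralded simulation of $\Lambda^{[d]}$ with $\lceil\kappa d\rceil$ outcomes. Each $\Gamma_x^{(m)}$ is a multiple of $\Lambda^{[d]}_x$, because the latter has rank one. By (\ref{eq:sim}), $q$ is the average of $\Tr\{\sum_x\Gamma_x^{(m)}\}/d$ over $m$, so some $m$ gives a value of at least $q$. Part~(a) then shows that $\limsup q_{\lceil\kappa d\rceil}(\Lambda^{[d]})\leq Q(\kappa)$. Together with (\ref{eq:main}), this proves (\ref{eq:tight}) and completes the proof of Theorem~\ref{thm:main}.

\section{Variable-length heralded measurement compression}

\subsection{Information processing task for variable-length compression}

Suppose now that the input comes from a source $\rho>0$, and let $p_X(x)\equiv\Tr\{\Lambda_x\rho\}$. We still require (\ref{eq:sim}), so that the simulation is correct on every input, but we count the expected message length on $\rho$. Conditioned on success, $M$ and $X$ have the joint distribution $p_M(m)\Tr\{\Gamma_x^{(m)}\rho\}/q$. Define
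\[
C_\epsilon(\rho,\Lambda)\equiv\inf H(X|M),
\]
where the entropy refers to this distribution and the infimum is over heralded simulations with $q=1-\epsilon$. Apart from the failure flag, an optimal prefix code for a given simulation has an expected length within one bit of $H(X|M)$.

\subsection{Variable-length compression theorem}

Define
\[
\widehat I(\rho,\Lambda)\equiv\sum_x\Tr\Big\{\rho\,\Lambda_x\log\frac{\Lambda_x}{p_X(x)}\Big\}
=H(X)+\sum_x\Tr\{\rho\,\Lambda_x\log\Lambda_x\}.
\]
This is the average Belavkin--Staszewski relative entropy \cite{BS82} of the states $\sqrt\rho\Lambda_x\sqrt\rho/p_X(x)$ with respect to $\rho$. Winter's rate $I(X;R)$ is the same average with the usual relative entropy. Hence $\widehat I\geq I(X;R)$ \cite{HP91}, with equality when every $\Lambda_x$ commutes with $\rho$.

\begin{theorem}[Variable-length heralded compression]\label{thm:variable}
Let $\rho>0$ and $0<\epsilon\leq3/4$, and put $\ell\equiv\widehat I(\rho,\Lambda)+2\log(1/\epsilon)+4$. Then
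\[
\widehat I(\rho,\Lambda)+\log(1-\epsilon)\ \leq\ C_\epsilon(\rho,\Lambda)\ \leq\ \ell+\log(\ell+1)+1 .
\]
\end{theorem}

The quantity $\widehat I$ is additive on tensor products. The optimal rate for $\Lambda^{\otimes n}$ on $\rho^{\otimes n}$ is therefore $\widehat I(\rho,\Lambda)$, whether $\epsilon$ is fixed or tends to zero subexponentially. This rate can be much larger than Winter's. For example, measure the qubit state $\rho=\operatorname{diag}(1-\eta,\eta)$ in the basis $\{|+\rangle,|-\rangle\}$. Then $I(X;R)$ is the binary entropy of $\eta$, while $\widehat I=1$ for all $0<\eta<1$.

\subsection{Achievability proof for variable-length compression}

As in the classical protocols \cite{HJMR10,LE18}, Alice sends an index into a shared list, and large indices are reserved for large likelihood ratios. Choose $a$ so that $(1+\sqrt a)^{-2}=1-\epsilon$. Then $\epsilon^2/4\leq a\leq1$. We cut the operator $Z_x\equiv\Lambda_x/p_X(x)$ into slices of height $a$:
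\[
A_t(x)\equiv f_t(Z_x),\qquad f_t(z)\equiv\min\big\{a,\max\{0,z-(t-1)a\}\big\},\qquad t=1,2,\ldots
\]
Only finitely many slices are nonzero, and they sum to $Z_x$. Let the $X_t$ be independent samples from $p_X$. Then $\sum_t\E\{A_t(X_t)\}=I$, and Lemma~\ref{lem:round} applies. Alice measures $\{B_t\}$ and sends the resulting index $L$, and Bob outputs $X_L$. The average operator for the outcome $x$ is
\[
\sum_tp_X(x)(1-\epsilon)A_t(x)=(1-\epsilon)\Lambda_x,
\]
so this is a heralded simulation.

Conditioned on success, the event $\{L=t,X=x\}$ has probability $p_X(x)\Tr\{\rho f_t(Z_x)\}$. Therefore
\begin{align*}
\E\{\log L\}&\leq\sum_xp_X(x)\Tr\{\rho\,Z_x\log(I+Z_x/a)\}\\
&\leq\widehat I(\rho,\Lambda)+\log(1/a)+a\log e\\
&\leq\ell .
\end{align*}
The first inequality holds because $f_t(z)>0$ implies $t<1+z/a$. The second follows from $z\log(1+a/z)\leq a\log e$, and the third from the bounds on $a$.

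Following Ref.~\cite{LE18}, we bound $H(L)$ by the cross entropy with the distribution proportional to $t^{-1-1/\ell}$. Since $\sum_tt^{-1-1/\ell}\leq1+\ell$, this gives $H(L)\leq\ell+1+\log(\ell+1)$. Finally, $H(X|M)\leq H(L)$ because $M$ and $L$ determine $X$.

\subsection{Converse for variable-length compression}

Consider a heralded simulation with $q=1-\epsilon$. Let $r(x|m)$ be the distribution of $X$ given $m$ and success, chosen arbitrarily if $m$ never succeeds. Since $\rho>0$, we have $\Gamma_x^{(m)}=0$ whenever $r(x|m)=0$, and we omit those terms. With $\bar r(x)\equiv\sum_mp_M(m)r(x|m)$,
\begin{align*}
q\,H(X|M)&=\sum_{m,x}p_M(m)\Tr\{\rho\,\Gamma_x^{(m)}\}\log\frac1{r(x|m)}\\
&\geq\sum_{m,x}p_M(m)\Tr\Big\{\rho\,\Gamma_x^{(m)}\log\frac{\Gamma_x^{(m)}}{r(x|m)}\Big\}\\
&\geq\sum_x\Tr\Big\{\rho\,q\Lambda_x\log\frac{q\Lambda_x}{\bar r(x)}\Big\}\\
&=q\big[\widehat I(\rho,\Lambda)+\log q+D(p_X\Vert\bar r)\big].
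\end{align*}
The first inequality holds because $\Gamma\log\Gamma\leq0$ for $0\leq\Gamma\leq I$. The second is operator convexity of $z\log z$, applied to the operators $\Gamma_x^{(m)}/r(x|m)$ with weights $p_M(m)r(x|m)/\bar r(x)$. The classical relative entropy $D(p_X\Vert\bar r)$ is nonnegative, which completes the proof of Theorem~\ref{thm:variable}.

The classical theorems have no term $2\log(1/\epsilon)$ and need no failure. For measurements, both are unavoidable.

\begin{proposition}\label{prop:nofail}
Let $\Lambda$ be the $N$-outcome POVM in (\ref{eq:clifford}), and let $\rho=I/d$. Then $\widehat I=I(X;R)=1$. However, for all $0\leq\epsilon<1$ and $n\geq1$,
\[
C_\epsilon(\rho,\Lambda)\geq-2\log\Big(\frac\epsilon{1-\epsilon}+\frac1{\sqrt N}\Big),\qquad
C_0(\rho^{\otimes n},\Lambda^{\otimes n})=n\log N .
\]
\end{proposition}

\begin{proof}
The first claim follows from $\Lambda_x/p_X(x)=2\Pi_x$. In the notation of Section~\ref{sec:examples}, $r(x|m)=t_x/t$ whenever $t>0$. By (\ref{eq:collision}),
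\[
\Vert r(\cdot|m)\Vert_2\leq\frac{1-t}{t}+\frac1{\sqrt N}.
\]
Conditioned on success, $m$ has probability $p_M(m)t/q$, so the right side has an average of at most $\epsilon/(1-\epsilon)+1/\sqrt N$. The lower bound on $C_\epsilon$ follows from $H(r)\geq-2\log\Vert r\Vert_2$ and Jensen's inequality.

For the last claim, put $O_x\equiv(I+(N-1)v_x\cdot\gamma)/N$, so that $\Pi_yO_x\Pi_y=\delta_{xy}\Pi_y$. Let $O_{x^n}\equiv O_{x_1}\otimes\cdots\otimes O_{x_n}$. In a simulation with $q=1$, the operators $\Gamma^{(m)}_{y^n}$ sum to the identity, and each is supported on $\Pi_{y_1}\otimes\cdots\otimes\Pi_{y_n}$. Hence
\[
\Tr\{\Gamma^{(m)}_{x^n}\}=\sum_{y^n}\Tr\{\Gamma^{(m)}_{y^n}O_{x^n}\}=\Tr\{O_{x^n}\}=(d/N)^n .
\]
The outcome is therefore uniform for every value of $m$.
\end{proof}

\section{Applications of heralded measurement compression}

\subsection{Projective measurements with a small ancilla}

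Consider protocols that choose $m$ at random, attach an ancilla of dimension $b$, perform a single projective measurement on $\mathbb C^d\otimes\mathbb C^b$, and process the result classically into an outcome or a failure flag. Let $q^{\rm proj}_b(\Lambda)$ be the supremum of the success probabilities of heralded simulations of this form.

\begin{theorem}[Optimal projective simulation]\label{thm:ancilla}
For every integer $b\geq2$,
\[
\inf_{d,\Lambda}q_b^{\rm proj}(\Lambda)=\Big(1+\frac1{\sqrt{b-1}}\Big)^{-2}.
\]
In particular, the optimal constant for one ancilla qubit is $1/4$.
\end{theorem}

\begin{proof}
For achievability, it suffices to simulate a rank-one refinement of $\Lambda$, which has $\nu=d$. Apply Theorem~\ref{thm:main} with $k=(b-1)d$ to obtain success probability $Q(b-1)$. For each $m$, there are at most $(b-1)d$ nonzero operators $\Gamma_x^{(m)}$, all of rank one. The failure operator is a sum of at most $d$ more rank-one operators. We thus have $\sum_{j=1}^{bd}|u_j\rangle\langle u_j|=I$, where some vectors may vanish. The isometry $|\psi\rangle|0\rangle\mapsto\sum_j\langle u_j|\psi\rangle|j\rangle$ extends to a unitary on $\mathbb C^d\otimes\mathbb C^b$, which defines the required projective measurement.

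For the converse, use the POVMs of Lemma~\ref{lem:hard} with $K=b$. By enlarging $M$, we may assume that the ancilla is pure and the processing deterministic. We may also refine the projective measurement to a basis. Each $m$ then yields $bd$ positive operators on $\mathbb C^d$, of rank at most one, that sum to $I$. Those assigned to an outcome $x$ are multiples of $\Lambda_x^{[d]}$.

Choose an $m$ for which the sum $\Gamma^{[d]}$ of the operators not assigned to failure has trace at least $qd$, and let $k_d$ be their number. Pass to a subsequence on which $k_d/d\to\kappa$. The rank of $I-\Gamma^{[d]}$ is at most $bd-k_d$, so the eigenvalue $1$ of $\Gamma^{[d]}$ has multiplicity at least $k_d-(b-1)d$. Part~(b) of the lemma forces $\kappa\leq b-1$. Part~(a) then gives $\limsup q\leq Q(b-1)$.
\end{proof}

\subsection{Exact convex decompositions of noisy measurements}

If a measurement already contains some noise that is independent of the input, the failures can supply that noise. This gives an ordinary convex decomposition, with a number of outcomes independent of $d$ and $|\mathcal X|$.

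\begin{corollary}
Suppose that $\Lambda_x\geq\epsilon\,r(x)I$ for all $x$, where $r$ is a probability distribution and $0<\epsilon<1$. Then $\Lambda$ is a convex combination of POVMs with at most $\lceil4\nu(\Lambda)/\epsilon^2\rceil+1$ nonzero elements each.
\end{corollary}

\begin{proof}
The POVM $\Lambda'_x\equiv(\Lambda_x-\epsilon r(x)I)/(1-\epsilon)$ has $\nu(\Lambda')\leq\nu(\Lambda)/(1-\epsilon)$. With $k=\lceil4\nu(\Lambda)/\epsilon^2\rceil$, our protocol simulates it with success probability at least
\[
\frac{1-\epsilon}{(\sqrt{1-\epsilon}+\epsilon/2)^2}\geq1-\epsilon .
\]
Scale the simulation so that $q=1-\epsilon$. On failure, output an independent sample from $r$ that is included in the common randomness. The average operator for $x$ is then $(1-\epsilon)\Lambda'_x+\epsilon r(x)I=\Lambda_x$.
\end{proof}

\subsection{Replacing entanglement by common randomness}

\begin{corollary}
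Suppose that a one-way protocol with $c$ classical bits and arbitrary shared entanglement implements a POVM $\Lambda$. For $0<\epsilon<1$, there is a heralded simulation of $\Lambda$ that fails with probability at most $\epsilon$ and uses only common randomness and $c+2\log(1/\epsilon)+3$ bits.
\end{corollary}

\begin{proof}
Let $\sigma^{A_0B_0}$ be the shared state, $\{E_l^{AA_0}\}$ Alice's measurement, and $\{D_x^{(l)}\}$ Bob's measurement on receiving $l$. For every input $\rho$,
\[
\Tr\{\Lambda_x\rho\}=\sum_l\Tr\{(E_l\otimes D_x^{(l)})(\rho\otimes\sigma)\}\leq\sum_l\Tr\{D_x^{(l)}\sigma^{B_0}\}.
\]
Maximizing over $\rho$ and summing over $x$ gives $\nu(\Lambda)\leq2^c$. Now apply Theorem~\ref{thm:main} with $k=\lceil4\cdot2^c/\epsilon^2\rceil$. Including the flag, there are fewer than $8\cdot2^c/\epsilon^2$ messages.
\end{proof}

\section{Conclusion}

Once Alice may announce a failure, a single measurement on an unknown state can be separated exactly into common randomness and a short message. The fixed-length cost is governed by $\nu(\Lambda)$, and the worst-case success probability is set by the edge of the Marchenko--Pastur law. The expected cost on a source of full rank is governed by the Belavkin--Staszewski mutual information. Neither bound depends on the dimension.

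Three questions remain. First, what is the asymptotic rate when failure is forbidden? It lies between $\widehat I$ and $H(X)$, and Proposition~\ref{prop:nofail} shows that it can equal $H(X)$ when the two are far apart. Second, what is the exact worst-case value of $q_k$ when $\nu$ and $k$ are both fixed? Our matching examples let them grow together. Third, how much can quantum side information at the receiver, as considered in Ref.~\cite{WHBH12}, shorten the message of a heralded simulation?

\appendix

\section{Useful facts}\label{sec:facts}

We use the following matrix facts \cite{B97}. The function $z\log z$ is operator convex on $[0,\infty)$. The function $1/z$ is operator convex and operator decreasing on $(0,\infty)$. Mirsky's inequality states that the ordered singular values of two matrices satisfy $\sum_i|s_i(V)-s_i(V')|^2\leq\Vert V-V'\Vert_2^2$. For positive definite $G$ and $S$ and Hermitian $V$, the Woodbury identity reads
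\begin{equation}\label{eq:woodbury}
(G+GVS^{-1}VG)^{-1}=G^{-1}-V(S+VGV)^{-1}V .
\end{equation}

If $F$ is a $\lambda$-Lipschitz function of independent standard real Gaussians, then $\Pr\{|F-\E F|>\delta\}\leq2e^{-\delta^2/2\lambda^2}$ \cite{BLM13}. For $n\geq d$ independent, centered complex Gaussian vectors with covariance $I/d$, there are absolute constants $c,C>0$ such that \cite{V18}
\[
\Pr\{|\Tr\{\phi_x\}-1|>\delta\}\leq2e^{-cd\delta^2}\quad(0<\delta<1),\qquad
\E\Big\Vert\frac dn\sum_{x=1}^n\phi_x-I\Big\Vert_\infty\leq C\sqrt{\frac dn}.
\]
These bounds imply (\ref{eq:regular}).

\begin{lemma}[Marchenko--Pastur \cite{MP67,SB95}]\label{lem:MP}
Let $k/d\to\kappa\in(0,\infty)$, and let $w_1,\ldots,w_k\in[0,2]$ be deterministic weights whose empirical distribution converges weakly to $\tau$. For Gaussian vectors as above, the eigenvalue distribution of $\sum_{x=1}^kw_x\phi_x$ converges weakly, in probability, to a probability measure whose transform $u(z)$ satisfies (\ref{eq:MP}). If $\tau$ is the point mass at $w$, the largest point in the support of this measure is $w(1+\sqrt\kappa)^2$.
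\end{lemma}

\end{document}
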